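# Error estimates for preconditioned subspace methods with arbitrarily changing multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods for constrained or regularized quadratic problems enlarge a subspace by the preconditioned residual of a symmetric system whose $m$ multipliers change at every iteration. Suppose that the multipliers stay in a box on which the matrix and its preconditioner are affine, positive definite and of moderate variation, with relative condition number at most $\kappa$. We show that, however the multipliers are chosen, the relative residual exceeds $\epsilon$ at most $O(\sqrt\kappa\log^{m+1}(1/\epsilon))$ times, up to a power of $\log(\kappa\log(1/\epsilon))$. For small $\epsilon$, every deterministic algorithm that solves all systems in the box needs order $\sqrt\kappa\log^{m+1}(1/\epsilon)$ matrix-vector products in the worst case. When the error in the multipliers is bounded by a power of the residual, we find the exact worst-case convergence factor.

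## 1 Introduction

This paper concerns the number of iterations that subspace methods need for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; q(x):=g^Tx+\tfrac12x^THx\;\;\text{subject to}\;\; c_i(x):=b_i^Tx+\tfrac12x^TM_ix\le\delta_i,\quad i=1,\dots,m, \tag{1.1}$$

and for its regularized counterpart

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; q(x)+\tfrac1p\sum_{i=1}^m\sigma_i(x^TM_ix)^{p/2}. \tag{1.2}$$

The matrix $H$ is symmetric, the $M_i$ are positive semidefinite, $\sigma_i>0$ and $p\ge2$; in (1.2) we set $b_i=0$. Examples include the trust-region and cubic-regularization subproblems, the two-constraint subproblem of Celis, Dennis and Tapia [3], and Tikhonov regularization with several penalties. The usual stopping test asks for multipliers $\mu=(\mu^{(1)},\dots,\mu^{(m)})$ that make

$$g(\mu)+A(\mu)x,\quad\text{where}\quad A(\mu):=H+\sum_i\mu^{(i)}M_i\;\text{ and }\;g(\mu):=g+\sum_i\mu^{(i)}b_i, \tag{1.3}$$

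small in norm.

If $m=1$, $M_1=I$ and $b_1=0$, one may work in the Krylov spaces generated by $H$ and $g$, as the GLTR method does [8]. This case is well understood [2, 9, 11]. In particular, Gould and Simoncini [9, Thm.3.4] bound the $k$-th residual by a multiple of $\zeta(\kappa_k)^{k-1}$, where

$$\zeta(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

and $\kappa_k$ is the condition number of the projection of $H+\mu_kI$. Beyond the definiteness of this projection, their proof makes no use of how $\mu_k$ was chosen. The reason is that a single Krylov space serves every shift.

This invariance is generally lost when there is a second multiplier, or when we precondition without changing the norm that defines the problem. The standard substitute is to find $x_k\in\mathcal V_k$ and $\mu_k$, and then to enlarge the subspace $\mathcal V_k$, so that

$$r_k:=g(\mu_k)+A(\mu_k)x_k\perp\mathcal V_k\quad\text{and}\quad\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{P(\mu_k)^{-1}r_k\}, \tag{1.4}$$

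where $P(\mu)$ is a preconditioner. An iteration costs one product with $H$ and with each $M_i$, and one preconditioner solve. This is the generalized Krylov subspace method [14], and it also underlies the Davidson and nonlinear Arnoldi methods [5, 21]. The multipliers may come from the restriction of (1.1) or (1.2) to $\mathcal V_k$. They may equally come from a rule such as cross validation, in which case no fixed objective decreases. Since each step is taken for a different matrix, it is unclear whether any of the acceleration enjoyed by conjugate gradients (CG) survives.

We show that it does, and we determine the cost of changing the multipliers. Under the assumptions of §2, our results are as follows.

1. For arbitrary multipliers, the relative residual exceeds $\epsilon$ at most $O(\sqrt\kappa\log^{m+1}(1/\epsilon))$ times, up to the $m$-th power of $\log(\kappa\log(1/\epsilon))$ (Theorem 3.4). Indefinite $H$ is allowed at a cost that is nearly linear in the number of eigenvalues the preconditioner misses (Corollary 3.5).
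2. If the error in the multipliers is bounded by the $\nu$-th power of the residual, the worst-case convergence factor of the smallest residual is exactly $\zeta(\kappa_*)^{1/h}$. Here $\kappa_*$ is the preconditioned condition number at the limiting multipliers, $h=h(m,\nu)$ is explicit, and $h(m,1)=1$ (Theorems 3.7 and 4.2).
3. For small $\epsilon$, the order $\sqrt\kappa\log^{m+1}(1/\epsilon)$ is a worst-case lower bound, both for (1.4) and for any deterministic algorithm that solves the systems for all multipliers in a box (Theorem 4.4).

The closest earlier work treats particular rules or small perturbations. Ovtchinnikov [18] proves accelerated estimates for the generalized Davidson method. Mor, Shustin and Avron [15] precondition the trust-region subproblem and analyse its conditioning at the solution. Wang, Lu and Kılınç-Karzan [22] obtain an accelerated method for one constraint from a convex reformulation, and Pasha, de Sturler and Kilmer [19] prove convergence of a reweighted variant of (1.4). For a fixed system, CG tolerates small variations in the preconditioner [17], but unrestricted variations can reduce it to steepest descent [12]. Methods for preconditioned shifted systems are developed in [20]. We know of no earlier $\sqrt\kappa$ bound for (1.4) with arbitrary multipliers, even for $m=1$.

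Our assumptions are collected in §2. Upper bounds are proved and discussed in §3, and §4 supplies the examples that show them to be sharp or nearly so. We conclude in §5.

## 2 Galerkin solutions without shift invariance

We use the Euclidean norm $\|\cdot\|$, write $\|x\|_G^2=x^TGx$, and denote the corresponding distance by $\operatorname{dist}_G$. The symbol $C_m$ stands for positive constants that depend only on $m$. Multi-indices $a\in\{0,1,\dots\}^m$ have length $|a|=\sum_ia_i$. Arithmetic is exact.

Let $A(\mu)$ and $P(\mu)$ be symmetric and affine in $\mu\in\mathbb R^m$; $P$ may be constant. Given a box with edges parallel to the axes, we shift and scale $\mu$ to coordinates $t\in[-1,1]^m$. We say that the box has *radius* at most $\eta$ if both $G=A$ and $G=P$ satisfy

$$G(t)=G_0+\sum_{i=1}^mt_iG_i,\qquad G_0\succ0,\qquad\sum_{i=1}^m\|G_0^{-1/2}G_iG_0^{-1/2}\|\le\eta. \tag{2.1}$$

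In this case $(1-\eta)G_0\preceq G(t)\preceq(1+\eta)G_0$. A *cell* is a box of radius at most $\frac12$. Dividing each edge of a cell into $J$ equal parts gives $J^m$ boxes of radius at most $1/J$.

We write $A_k=A(\mu_k)$ and $P_k=P(\mu_k)$, and allow a little more than (1.4).

**Assumption 2.1.** $\mathcal Q$ is a cell on which $P(\mu)\preceq A(\mu)\preceq\kappa P(\mu)$, and $\mathcal G$ is a subspace of dimension $d\geq1$. The subspaces $\mathcal V_k$ are nested. For each $k$, the vectors $\mu_k\in\mathcal Q$, $g_k\in\mathcal G$ and $x_k\in\mathcal V_k$ satisfy

$$r_k:=g_k+A_kx_k\perp\mathcal V_k\quad\text{and}\quad P_k^{-1}r_k\in\mathcal V_{k+1}.$$

Thus $x_k$ is the $A_k$-orthogonal projection of $w_k:=-A_k^{-1}g_k$ onto $\mathcal V_k$, and its error is

$$\varepsilon_k:=\|x_k-w_k\|_{A_k}=\|r_k\|_{A_k^{-1}}\le\|g_k\|_{A_k^{-1}}. \tag{2.2}$$

The assumption is preserved by a linear change of variables and by scaling any pair $(g_k,x_k)$. It is also preserved on passing to a subsequence. Hence, if the multipliers visit several cells, we may count the iterations in each cell separately.

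The freedom in $g_k$ lets us treat indefinite problems. For any symmetric matrix $E$,

$$r_k=(g_k-Ex_k)+(A_k+E)x_k. \tag{2.3}$$

If $E$ has rank $s$, we may therefore replace $A$ by $A+E$ in the analysis, provided that we increase $d$ by at most $s$. The algorithm does not need to know $E$.

Finally, for real or complex square matrices $X_j$ of rank at most one,

$$\Big|\det\Big(I+\sum_jX_j\Big)\Big|\le\prod_j(1+\|X_j\|). \tag{2.4}$$

Indeed, if $X_j=u_jv_j^*$, the determinant is the sum of all principal minors of $(v_i^*u_j)$, including the empty one. By the Cauchy–Binet formula and Hadamard's inequality, each minor is bounded by the corresponding product of the numbers $\|u_j\|\|v_j\|$.

## 3 Error bounds

### 3.1 Bounds for arbitrary multipliers

Consider a chain of subspaces

$$\mathcal U_1\subset\mathcal U_1^+\subseteq\mathcal U_2\subset\dots\subseteq\mathcal U_N\subset\mathcal U_N^+,\qquad\dim\mathcal U_k^+=\dim\mathcal U_k+1. \tag{3.1}$$

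For $G(t)$ as in (2.1), let $u_k(t)\in\mathcal U_k^+$ be a $G(t)$-unit vector that is $G(t)$-orthogonal to $\mathcal U_k$. Put $y_k(t):=G(t)u_k(t)$. Then $y_k(t)\perp\mathcal U_k$, and Bessel's inequality reads

$$\sum_ky_k(0)y_k(0)^T\preceq G_0. \tag{3.2}$$

Our key observation is that (3.2) survives, up to a constant, when each vector is orthogonalized in its own inner product.

**Lemma 3.1.** Suppose that (2.1) holds with $\eta\le\frac12$. Let $\ell=\lceil\log_2(N+1)\rceil$, and let $t^1,\dots,t^N\in[-1,1]^m$ be arbitrary.

(i) If $\eta\ell\le\frac12$, then $\sum_ky_k(t^k)y_k(t^k)^T\preceq18\,G_0$.

(ii) For every $w$ and $k$,
$$(y_k(t^k)^Tw)^2\le4(y_k(0)^Tw)^2+16\eta^2\operatorname{dist}_{G_0}(w,\mathcal U_k)^2.$$

**Proof.** Change variables so that $G_0=I$. Let $u_k=u_k(0)$, $D(t)=G(t)-I$, and let $\Pi_k$ be the orthogonal projector onto $\mathcal U_k$, with $\Pi_0=0$. The multiple $\hat u_k(t)$ of $u_k(t)$ that lies in $u_k+\mathcal U_k$ is the unique solution of

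$$\hat u_k(t)=u_k-\Pi_kD(t)\hat u_k(t). \tag{3.3}$$

Hence $1\le\|\hat u_k(t)\|\le2$ and $\|\hat u_k(t)\|_{G(t)}^2\ge\frac12$, so that

$$(y_k(t)^Tw)^2\le2\big(w^TG(t)\hat u_k(t)\big)^2. \tag{3.4}$$

By (3.3), $G(t)\hat u_k(t)=u_k+(I-\Pi_k)D(t)\hat u_k(t)$. The last term is orthogonal to $\mathcal U_k$ and has norm at most $2\eta$. This proves (ii).

For (i), define the triangular truncation

$$\mathcal T(X):=\sum_{k=1}^N\Pi_kXu_ku_k^T=\sum_{0\le j<k\le N}(\Pi_{j+1}-\Pi_j)Xu_ku_k^T.$$

Sort the pairs $(j,k)$ into $\ell$ classes according to the most significant binary digit in which $j$ and $k$ differ. Within one class, the pairs with given higher digits form a rectangular block of $X$, and different blocks share neither rows nor columns. Each class thus contributes a matrix of norm at most $\|X\|$, and $\|\mathcal T(X)\|\le\ell\|X\|$.

Set $U_0=I$, $U_{j+1}(t)=-\mathcal T(D(t)U_j(t))$ and $U(t)=\sum_jU_j(t)$. Each $U_j$ is a matrix polynomial in $t$ whose coefficients have norms summing to at most $(\eta\ell)^j\le2^{-j}$. The series therefore converges, and $U=I-\mathcal T(DU)$. Comparison with (3.3) shows that $U(t)u_k=\hat u_k(t)$ for every $k$. Moreover,

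$$G(t)U(t)=\sum_at^aY_a,\quad\text{where}\quad\sum_a\|Y_a\|\le2(1+\eta)\le3.$$

Every monomial is bounded by one on $[-1,1]^m$, and the $u_k$ are orthonormal. Hence (3.4) and Minkowski's inequality give

$$\Big(\sum_k(y_k(t^k)^Tw)^2\Big)^{1/2}\le\sqrt2\sum_a\Big(\sum_k(w^TY_au_k)^2\Big)^{1/2}\le3\sqrt2\,\|w\|$$

for all $w$, which is (i). □

The next lemma limits the total progress that can be made towards targets in a fixed ellipsoid.

**Lemma 3.2.** Let $\mathcal U_1\subseteq\dots\subseteq\mathcal U_N$ and $G_0\succ0$. Suppose that $y_k\perp\mathcal U_k$ and $w_kw_k^T\preceq\Sigma$ for each $k$, and that $\sum_ky_ky_k^T\preceq\chi G_0$ with $\chi>0$. Then

$$\sum_{k=1}^N\frac{(y_k^Tw_k)^2}{1+\operatorname{dist}_{G_0}(w_k,\mathcal U_k)^2}\le\chi\log\det(I+G_0\Sigma).$$

**Proof.** Write $w_k=\Sigma^{1/2}v_k$ with $\|v_k\|\le1$. Let $f_k=\Sigma^{1/2}y_k/\sqrt\chi$ and $S_k=I+\sum_{j\ge k}f_jf_j^T$. Any $u\in\mathcal U_k$ is orthogonal to $y_j$ for all $j\ge k$, and so

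$$v_k^TS_kv_k\le1+\frac1\chi\sum_{j\ge k}\big(y_j^T(w_k-u)\big)^2\le1+\|w_k-u\|_{G_0}^2.$$

By the Cauchy–Schwarz inequality, the $k$-th term in the required sum is at most $\chi$ times

$$f_k^TS_k^{-1}f_k=1-\frac{\det S_{k+1}}{\det S_k}\le\log\frac{\det S_k}{\det S_{k+1}}.$$

These terms telescope, with $S_{N+1}=I$ and $S_1\preceq I+\Sigma^{1/2}G_0\Sigma^{1/2}$. □

We apply the two lemmas once with $G=A$ and once with $G=P$.

**Theorem 3.3.** Suppose that Assumption 2.1 holds and that $w_kw_k^T\preceq\Sigma$ for all $k$. Let $A_c$ be the value of $A$ at the centre of $\mathcal Q$, and let $\Phi=\log\det(I+A_c\Sigma)$. Then the number $N$ of indices for which $\varepsilon_k\ge1$ satisfies

$$N\le81\sqrt\kappa\;\Phi\;\min\big\{2\lceil\log_2(N+1)\rceil,\;\lceil8\kappa^{1/4}\rceil\big\}^m. \tag{3.5}$$

**Proof.** If $\varepsilon_k\ge1$, then $z_k:=P_k^{-1}r_k$ is nonzero and $P_k$-orthogonal to $\mathcal V_k$. The subspace therefore grows, so $N$ is finite. Suppose that $N\ge1$, and let $J\ge2$ be the minimum in (3.5).

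Divide $\mathcal Q$ into $J^m$ boxes of radius at most $\eta=1/J$. Fix one box, and retain only the $N'$ indices for which $\varepsilon_k\ge1$ and $\mu_k$ lies in that box. It suffices to show that $N'\le81\sqrt\kappa\,\Phi$.

The subspaces $\mathcal U_k=\mathcal V_k$ and $\mathcal U_k^+=\mathcal V_k+\operatorname{span}\{z_k\}$ form a chain (3.1). Let $y_k^A$ and $y_k^P$ be the associated vectors $y_k(t)$ for $G=A$ and $G=P$, evaluated at $\mu_k$. Put $\rho_k=r_k^Tz_k$.

We have $y_k^P=\pm r_k/\sqrt{\rho_k}$ and $r_k^Tw_k=-\varepsilon_k^2$. Next, let $\hat z_k$ be the component of $z_k$ that is $A_k$-orthogonal to $\mathcal V_k$. Then

$$y_k^A=\pm\frac{A_k\hat z_k}{\|\hat z_k\|_{A_k}},\qquad\hat z_k^TA_kw_k=-\hat z_k^Tr_k=-\rho_k,\qquad\|\hat z_k\|_{A_k}^2\le\|z_k\|_{A_k}^2\le\kappa\rho_k.$$

Consequently

$$\frac{(w_k^Ty_k^A)^2+(w_k^Ty_k^P)^2}{\varepsilon_k^2}\ge\frac{\rho_k}{\kappa\varepsilon_k^2}+\frac{\varepsilon_k^2}{\rho_k}\ge\frac2{\sqrt\kappa}. \tag{3.6}$$

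Let $G_0$ be the value of either $A$ or $P$ at the centre of the small box. Then $G_0\preceq2A_k$ and $G_0\preceq\frac32A_c$. Therefore

$$\operatorname{dist}_{G_0}(w_k,\mathcal V_k)^2\le2\varepsilon_k^2\quad\text{and}\quad\log\det(I+G_0\Sigma)\le\tfrac32\Phi, \tag{3.7}$$

and the denominators in Lemma 3.2 are at most $3\varepsilon_k^2$.

If $J=2\lceil\log_2(N+1)\rceil$, Lemma 3.1(i) allows us to use Lemma 3.2 with $\chi=18$. Summing (3.6) gives $2N'/\sqrt\kappa\le2\cdot3\cdot18\cdot\frac32\Phi$, as required.

Otherwise $64\eta^2\le1/\sqrt\kappa$. Lemma 3.1(ii), (3.6) and (3.7) show that the left-hand side of (3.6) is still at least $1/(4\sqrt\kappa)$ when $y_k^A$ and $y_k^P$ are evaluated at the centre of the small box. By (3.2), we may now use Lemma 3.2 with $\chi=1$. This gives $N'/(4\sqrt\kappa)\le2\cdot3\cdot\frac32\Phi$, that is, $N'\le36\sqrt\kappa\,\Phi$. □

Our main bound follows by finding a small ellipsoid that contains every solution.

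**Theorem 3.4.** Suppose that Assumption 2.1 holds. Let $0<\epsilon\le1$ and $\Lambda=\log(3/\epsilon)$. Then

$$\|r_k\|_{A_k^{-1}}\le\epsilon\,\|g_k\|_{A_k^{-1}} \tag{3.8}$$

for all but at most

$$C_m\,d\,\sqrt\kappa\;\Lambda^{m+1}\min\big\{\log(3d\kappa\Lambda),\;\kappa^{1/4}\big\}^m \tag{3.9}$$

indices $k$.

**Proof.** Change variables so that $A_c=I$, and retain only the indices that violate (3.8). For these $g_k\ne0$ by (2.2), and we scale $(g_k,x_k)$ so that $\|g_k\|=2/\epsilon$. Since $A_k\preceq\frac32I$, we then have $\varepsilon_k\ge1$.

The Neumann series gives $A(t)^{-1}=\sum_at^aR_a$, with $\sum_{|a|=j}\|R_a\|\le2^{-j}$. Let $\Pi$ be the orthogonal projector onto $\mathcal G$. For any vector $f$,

$$(f^Tw_k)^2\le\frac4{\epsilon^2}\Big(\sum_a\|\Pi R_a^Tf\|\Big)^2\le f^T\Sigma f,\quad\text{where}\quad\Sigma:=\frac8{\epsilon^2}\sum_{R_a\ne0}\frac{R_a\Pi R_a^T}{\|R_a\|}.$$

The term of $\Sigma$ with index $a$ has rank at most $d$ and norm at most $8\cdot2^{-|a|}/\epsilon^2$. Applying (2.4) to the partial sums, we find that

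$$\Phi\le d\sum_a\log\big(1+8\cdot2^{-|a|}/\epsilon^2\big)\le C_m\,d\,\Lambda^{m+1}.$$

The result follows from (3.5), because $N\le X(2\lceil\log_2(N+1)\rceil)^m$ implies $N\le C_mX\log^m(2+X)$. □

For (1.1) and (1.2) this has the following consequence, in which no $A(\mu_k)$ need be definite.

**Corollary 3.5.** Let $P(\mu)=B+\sum_i\mu^{(i)}M_i$, where $M_i\succeq0$ and $\gamma:=\lambda_{\min}(B)>0$. Suppose that all but $s$ eigenvalues of $B^{-1}H$ lie in $[\alpha,\beta]$, where $0<\alpha\le1\le\beta$. Suppose also that (1.4) holds with $\mu_k\in[0,\bar\mu]^m$ for some $\bar\mu>0$. For $0<\epsilon\le1$, define

$$\kappa=\frac\beta\alpha,\qquad\omega=\frac{\|H\|+\|B\|+\bar\mu\sum_i\|M_i\|}\gamma,\qquad K=3(s+1)\kappa\omega,\qquad\Lambda=\log\frac K\epsilon.$$

Then $\|r_k\|\le\epsilon\,(\|g(\mu_k)\|+\gamma\|x_k\|)$ for all but at most

$$C_m(s+1)\sqrt\kappa\,\Lambda^{m+1}\log^{2m}(K\Lambda)$$

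indices $k$.

**Proof.** Moving the exceptional eigenvalues of $B^{-1/2}HB^{-1/2}$ to one gives a symmetric $E$ of rank at most $s$ with $\alpha B\preceq H+E\preceq\beta B$. Then $\tilde A:=A+E$ satisfies $\alpha P\preceq\tilde A\preceq\beta P$ for all $\mu\ge0$. We use (2.3) with the pair $(\tilde A,\alpha P)$ and $d\le m+s+1$.

Let $\varrho=\bar\mu/(\kappa\omega)$. Since $\varrho M_i\preceq\alpha B$, both $\tilde A(\mu)$ and $P(\mu)$ dominate $(\mu^{(i)}+\varrho)M_i$. Cut each axis whenever $\mu^{(i)}+\varrho$ has grown by the factor $1+1/m$. This divides $[0,\bar\mu]^m$ into at most $C_m\log^mK$ cells.

On these cells $\tilde A$ has condition number at most $\kappa\omega$, while $\|E\|\le\kappa\omega\gamma$. The claim follows by applying Theorem 3.4 to each cell with tolerance $\epsilon/(\kappa\omega)^{3/2}$. □

For the trust-region constraint $\|x\|\le\delta$, the relation $x_k^Tr_k=0$ and complementarity show that we may take $\bar\mu=\|H\|+\|g\|/\delta$. The bound then involves the unpreconditioned quantity $\omega$ only through logarithms. It does not depend on the distance to the "hard case", in which $A(\mu)$ is singular at the optimal multiplier.

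### 3.2 Bounds for multipliers that settle down

The bound in [9] comes from the decay of the entries of the inverse of a tridiagonal matrix [6]. Our projected matrices are not banded, and we use the following substitute. It is proved in Appendix A.

**Lemma 3.6.** Let $S$ be a symmetric $N\times N$ matrix with eigenvalues in $[1/\beta,1/\alpha]$, where $0<\alpha<\beta$. Let $\zeta:=\zeta(\beta/\alpha)<\theta<1$. If $S+\sum_jX_j$ is nilpotent and each $X_j$ has rank at most one, then

$$\prod_j(1+R\|X_j\|)\ge\theta^{-N},\quad\text{where}\quad R=\frac{2\beta^2}{\alpha(\theta-\zeta)^2}.$$

For $0<\nu\le1$, define

$$h=h(m,\nu):=\sum_{a\in\{0,1,\dots\}^m}\max\{0,\,1-\nu|a|\}. \tag{3.10}$$

For example, $h(m,1)=1$ and $h(m,\frac12)=1+m/2$.

**Theorem 3.7.** Suppose that Assumption 2.1 holds, with $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{P_k^{-1}r_k\}$ and $\|g_k\|_{A_k^{-1}}\le1$. Let $\mu_*\in\mathcal Q$ and $g_*\in\mathcal G$, and let $t^k$ and $t^*$ be the coordinates of $\mu_k$ and $\mu_*$ in $\mathcal Q$. Suppose that

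$$\|t^k-t^*\|_\infty\le\Omega\,\varepsilon_k^\nu\quad\text{and}\quad\|g_k-g_*\|_{A_k^{-1}}\le\Omega\,\varepsilon_k\quad\text{for }0\le k<N. \tag{3.11}$$

Let $\kappa_*>1$ bound the ratio of the extreme eigenvalues of $P(\mu_*)^{-1}A(\mu_*)$. Then, for every $\theta\in(\zeta(\kappa_*),1)$,

$$\min_{0\le k<N}\varepsilon_k\le C\,\theta^{N/h}, \tag{3.12}$$

where $C$ depends only on $m,d,\kappa,\kappa_*,\nu,\Omega$ and $\theta$.

**Proof.** Constants implied by $O(\cdot)$ depend only on the listed quantities. Let $\varepsilon$ be the minimum in (3.12), and suppose that $\varepsilon>0$. Change variables so that $P(\mu_*)=I$, and write $A_*=A(\mu_*)$. On $\mathcal Q$, the matrices $A$ and $P$, their inverses, and the $t$-derivatives of these of any fixed order are then $O(1)$. In particular, $\|r_k\|$ and $\varepsilon_k$ are comparable.

By (2.2), $\varepsilon_k\le1$. By Theorem 3.4, only $O(j^{m+1})$ of the $\varepsilon_k$ exceed $2^{-j}$ for $j\ge1$. Hence

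$$\sum_k\varepsilon_k^\nu=O(1). \tag{3.13}$$

Let $v_k$ be the normalized component of $P_k^{-1}r_k$ orthogonal to $\mathcal V_k$. Since $r_k\perp\mathcal V_k$ and $P_k^{-1}=I+O(\varepsilon_k^\nu)$, we have $v_k=r_k/\|r_k\|+O(\varepsilon_k^\nu)$. Thus

$$A_*^{-1}v_k=\frac{A_k^{-1}r_k}{\|r_k\|}+O(\varepsilon_k^\nu)=\frac{x_k+A_k^{-1}g_*+A_*^{-1}(g_k-g_*)}{\|r_k\|}+O(\varepsilon_k^\nu).$$

Expand $A(t)^{-1}g_*$ about $t^*$ to order $J=\lceil1/\nu\rceil$, with coefficients $w^{(a)}=O(1)$. The remainder at $t^k$ is $O(\varepsilon_k^{1+\nu})$, and so

$$A_*^{-1}v_k=\frac{x_k}{\|r_k\|}+\sum_{|a|\le J}w^{(a)}\frac{(t^k-t^*)^a}{\|r_k\|}+\frac{A_*^{-1}(g_k-g_*)}{\|r_k\|}+f_k,\qquad\|f_k\|=O(\varepsilon_k^\nu). \tag{3.14}$$

The matrix $V=(v_0\;\cdots\;v_{N-1})$ has orthonormal columns. Multiply (3.14) by $V^T$ and collect the $N$ columns. The left-hand side becomes $S=V^TA_*^{-1}V$. The first term on the right becomes strictly upper triangular, because $v_i\perp x_k$ for $i\ge k$. So $S$ differs from a nilpotent matrix by a sum of matrices of rank at most one, namely

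- one for each $|a|\le J$, of norm $O\big(\sqrt N\,\varepsilon^{-\max\{0,1-\nu|a|\}}\big)$;
- at most $d$ from the terms $g_k-g_*\in\mathcal G$, each of norm $O(\sqrt N)$;
- $N$ from the vectors $f_k$, whose norms sum to $O(1)$ by (3.13).

Apply Lemma 3.6 with $\alpha=\lambda_{\min}(A_*)\in[1,\kappa]$, $\beta=\kappa_*\alpha$, and $\theta'=\frac12(\zeta(\kappa_*)+\theta)$ in place of $\theta$. It gives $(\theta')^{-N}=O(N^c\varepsilon^{-h})$ for a constant $c$. As $N^c(\theta')^N=O(\theta^N)$, this is (3.12). □

### 3.3 Comments

Condition (3.11) often holds with $\nu=1$. Let $(x_*,\mu_*)$ satisfy the first-order conditions for (1.1), and let $(x_k,\mu_k)$ satisfy those for its restriction to $\mathcal V_k$, with $\mu_k,\mu_*\in\mathcal Q$. Writing $e_k=x_k-x_*$, we have

$$r_k=A_ke_k+\sum_i\big(\mu_k^{(i)}-\mu_*^{(i)}\big)\nabla c_i(x_*),$$

$$r_k^Te_k=\tfrac12e_k^T\big(A_k+A(\mu_*)\big)e_k+\sum_i\big(\mu_k^{(i)}-\mu_*^{(i)}\big)\big(c_i(x_k)-c_i(x_*)\big).$$

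The last sum is nonnegative by complementarity, so the second identity bounds $\|e_k\|$ by a multiple of $\|r_k\|$. If the $m$ gradients $\nabla c_i(x_*)$ are independent, the first identity does the same for $\|\mu_k-\mu_*\|$. In this case $h=1$, and (1.4) has the worst-case factor of preconditioned CG run with the optimal multipliers.

Theorem 3.3 also applies to a fixed system. If only $P$ varies, (1.4) is flexible CG with full orthogonalization, and relative accuracy $\epsilon$ corresponds to $\Phi=\log(1+\epsilon^{-2})$. Thus arbitrary jumps of the preconditioner within a cell cost at most a factor of order $\log^m(\kappa\log(1/\epsilon))$, in contrast to the unrestricted case [12].

A planned computation can attain the order $\sqrt\kappa\log^{m+1}(1/\epsilon)$, by running CG for each significant Taylor coefficient of the solution. The content of Theorem 3.4 is that (1.4) does nearly as well even if it leaves each system after one step and an adversary chooses the next.

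Several ingredients are borrowed. The logarithmic bound on triangular truncation is classical [13], and the series for $U(t)$ is the usual one for triangular factorization near the identity [7]. The telescoping determinant in Lemma 3.2 is familiar from online learning [10]. Balancing descent against the orthogonality of gradients, as in (3.6), goes back to Nemirovski and Yudin [16]. Low-dimensional approximation of parametric solutions is surveyed in [4], and is exploited for trust regions in [1].

## 4 Worst-case examples

Our examples have $b_i=0$, $P=I$ and

$$\|g\|=1,\qquad I\preceq H\preceq\kappa I,\qquad0\preceq M_i\preceq H/m. \tag{4.1}$$

Then $[0,1]^m$ is a cell on which $I\preceq A(\mu)\preceq2\kappa I$. We write $x(\mu)=-A(\mu)^{-1}g$, and start (1.4) from $\mathcal V_0=\{0\}$.

Fix $\kappa>1$ and positive integers $J$ and $L$. Let $\Xi=\{0,1/J,\dots,1\}^m$ and $D=|\Xi|=(J+1)^m$. Let $T=\operatorname{diag}(\tau_0,\dots,\tau_L)$ contain the extreme points of the Chebyshev polynomial of degree $L$ for the interval $[1,\kappa]$, and let $u=(1,\dots,1)^T/\sqrt{L+1}$. Define

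$$H_0=I_D\otimes T,\qquad U=I_D\otimes u,\qquad M_i=\frac{U\operatorname{diag}(\xi_i)_{\xi\in\Xi}\,U^T}{m\;u^TT^{-1}u},\qquad g=-\frac{U(1,\dots,1)^T}{\sqrt D}. \tag{4.2}$$

Since $uu^T\preceq(u^TT^{-1}u)T$, these data satisfy (4.1) with $H=H_0$. Substitution shows that

$$x(\mu)=H_0^{-1}U\varphi(\mu),\quad\text{where}\quad\varphi(\mu):=\frac1{\sqrt D}\Big(\frac1{1+\mu^T\xi/m}\Big)_{\xi\in\Xi}. \tag{4.3}$$

Call a sequence $z_1,z_2,\dots$ *admissible* if $z_j\in\operatorname{range}(U)+\operatorname{span}\{H_0z_i:i<j\}$ for each $j$. The residuals generated by (1.4) form such a sequence, whatever the multipliers.

**Lemma 4.1.** Let $Y$ have $D$ rows and independent columns $Y_j$, and let $Y^+$ be its pseudo-inverse. If the vectors $X_j$ lie in the span of an admissible sequence of length at most $L$, then

$$\prod_j\Big(\kappa\sqrt{L+1}\;\|Y^+\|\;\|X_j-H_0^{-1}UY_j\|\Big)\ge\zeta(\kappa)^L.$$

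**Proof.** Let the sequence form the columns of $Z$. Then $Z=UF+H_0ZS$ with $S$ strictly upper triangular, and $(X_j)=X=ZW$, for some $F$ and $W$.

For any vector $z$, put $z(\tau_i)=\sqrt{L+1}\,(I_D\otimes e_i^T)z$, where $e_i$ is a coordinate vector. At each node $\tau$ we have $(Uy)(\tau)=y$ and $(H_0z)(\tau)=\tau z(\tau)$. Hence $Z(\tau)=F(I-\tau S)^{-1}$. As $\det(I-\tau S)=1$,

$$\det\big(Y^+(Y-\tau X(\tau))\big)=\det\big(I-\tau(S+WY^+F)\big)=:\pi(\tau).$$

The polynomial $\pi$ has degree at most $L$, and $\pi(0)=1$. By Chebyshev's alternation argument, $|\pi(\tau_i)|\ge2/(\zeta^L+\zeta^{-L})\ge\zeta^L$ at some node, where $\zeta=\zeta(\kappa)$. The result follows from Hadamard's inequality at that node, since $\|Y_j-\tau X_j(\tau)\|\le\sqrt{L+1}\,\|UY_j-H_0X_j\|$. □

We first show that the factor in Theorem 3.7 is exact.

**Theorem 4.2.** Let $m\ge1$, $0<\nu\le1$, $\kappa>1$ and $0<\theta<\zeta(\kappa)$. For every sufficiently large $N$, there are data (4.1) and multipliers $\mu_k\in[0,1]^m$ for which (1.4) gives

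$$\|\mu_k\|_\infty\le\varepsilon_k^\nu\quad\text{and}\quad\varepsilon_k>\theta^{N/h}\quad\text{for }0\le k<N.$$

These examples satisfy the hypotheses of Theorem 3.7 with $\mu_*=0$, $g_*=g$, $\kappa_*=\kappa$ and $\Omega=2$.

**Proof.** Use (4.2) with $J=\lceil1/\nu\rceil$ and $L=N$, and put $\epsilon=\theta^{N/h}$. It suffices to show that, at each iteration $k<N$, some $\mu\in[0,\epsilon^\nu]^m$ has Galerkin error (2.2) greater than $\epsilon$. We then choose that $\mu$ as $\mu_k$.

Suppose that there is no such $\mu$. For each $a$ with $\nu|a|<1$, let $Y_a$ be the forward difference quotient of $\varphi$ at $0$, of order $a$ and step $\epsilon^\nu/J$. Let $X_a\in\mathcal V_k$ be the same quotient of the Galerkin solutions. By (4.3),

$$\|X_a-H_0^{-1}UY_a\|=O(\epsilon^{1-\nu|a|}).$$

As $N\to\infty$, $Y_a$ tends to a nonzero multiple of $(\xi^a)_{\xi\in\Xi}$. These limits are independent, since every $a_i\le J$, and so $\|Y^+\|=O(1)$. Lemma 4.1 and (3.10) now give $\zeta(\kappa)^N=O(N^c\epsilon^h)=O(N^c\theta^N)$, with constants independent of $N$ and $k$. This is false for large $N$. □

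For unrestricted multipliers we let $J$ grow. We need the following estimate, which is proved in Appendix B.

**Lemma 4.3.** Each coordinate vector $e_\xi\in\mathbb R^D$ is a finite linear combination of vectors $\varphi(\mu)$, $\mu\in[0,1]^m$, whose coefficients have absolute values summing to at most $\exp(C_mJ)$.

**Theorem 4.4.** For each $m$ there is a $c_m>0$ with the following property. Let $\kappa\ge4$, $0<\epsilon\le\kappa^{-1/c_m}$ and

$$N\le c_m\sqrt\kappa\,\log^{m+1}(1/\epsilon).$$

(i) There are data (4.1) and multipliers in $[0,1]^m$ for which (1.4) gives $\varepsilon_k>\epsilon$ for all $k\le N$.

(ii) There are $n$, $g$ and $M_1,\dots,M_m$ for which the following holds. Suppose that a deterministic algorithm knows these data, forms at most $N$ products with $H$, and then returns a vector $\hat x(\mu)$ for every $\mu\in[0,1]^m$. Then $\|\hat x(\mu)-x(\mu)\|>2\epsilon$ for some $H$ satisfying (4.1) and some $\mu$.

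**Proof.** With the constant $C_m$ of Lemma 4.3, use (4.2) with

$$J=\Big\lfloor\frac{\log(1/\epsilon)}{4C_m}\Big\rfloor\quad\text{and}\quad L=\Big\lfloor\tfrac18\sqrt\kappa\,D\log(1/\epsilon)\Big\rfloor.$$

If $c_m$ is small enough, then $J\ge1$, $N+D\le L$ and $2\kappa\sqrt{L+1}\le\epsilon^{-1/4}$. We claim that the span of an admissible sequence of length at most $L$ cannot contain vectors $X_\xi$ with

$$\|X_\xi-H_0^{-1}Ue_\xi\|\le2\epsilon^{3/4}\quad\text{for all }\xi\in\Xi. \tag{4.4}$$

If it did, Lemma 4.1 with $Y=I$ would give $\zeta(\kappa)^L\le\epsilon^{D/2}$. But $\zeta(\kappa)\ge\exp(-3/\sqrt\kappa)$ for $\kappa\ge4$, so $\zeta(\kappa)^L\ge\epsilon^{3D/8}$, a contradiction.

(i) If $k\le N$ and $\mathcal V_k$ were within $\epsilon$ of every $x(\mu)$, then (4.3) and Lemma 4.3 would provide vectors (4.4) in $\mathcal V_k$. So a multiplier with error greater than $\epsilon$ is available at each such iteration.

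(ii) We use a resisting oracle in the manner of [16]. Let $n_0=D(L+1)$ and $n=n_0+L$. We construct an isometry $\Psi:\mathbb R^{n_0}\to\mathbb R^n$ and take the data

$$H=\Psi H_0\Psi^T+I-\Psi\Psi^T,\qquad\Psi M_i\Psi^T,\qquad\Psi g.$$

These satisfy (4.1), and their solutions are $\Psi H_0^{-1}U\varphi(\mu)$. Initially $\Psi$ is defined only on $\mathcal S=\operatorname{range}(U)$, which fixes all of the data except $H$.

Given the $j$-th query $v_j$, choose $z_j\in\mathcal S$ so that $\Psi z_j$ is the orthogonal projection of $v_j$ onto $\Psi\mathcal S$. Enlarge $\mathcal S$ by $H_0z_j$. If this adds a new orthogonal direction, map it to a unit vector orthogonal to the previous image and to $v_1,\dots,v_j$. Answer the query with $\Psi H_0z_j+v_j-\Psi z_j$.

When the algorithm stops, form the $D$ combinations of its outputs $\hat x(\mu)$ prescribed by Lemma 4.3, and process them as further queries. Then complete $\Psi$, again using directions orthogonal to all queries. There are at most $L$ queries, so the dimension $n$ suffices.

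By construction $\Psi^Tv_j=z_j$. Hence every answer equals $Hv_j$, and the $z_j$ are admissible. If every output had error at most $2\epsilon$, the last $D$ of the $z_j$ would satisfy (4.4), which is impossible. □

The case $m=1$ measures the cost of preconditioning shifted systems. Replacing $M_1$ by $M=M_1+\epsilon I$ moves each $x(\mu)$ by at most $\epsilon$. The change of variables $x\mapsto M^{1/2}x$ then gives systems $(H'+\mu I)x=-g'$, with a known preconditioner $B=M^{-1}$ for which $B\preceq H'\preceq\kappa B$. Solving all of them, for $0\le\mu\le1$, to relative accuracy $\epsilon$ in the energy norm therefore takes at least order $\sqrt\kappa\log^2(1/\epsilon)$ products in the worst case. When $B=I$, a Krylov space of dimension $O(\sqrt\kappa\log(1/\epsilon))$ suffices.

## 5 Conclusions

The square-root dependence on the condition number in the Krylov bounds does not rest on shift invariance or on a decreasing objective. Up to a logarithmic factor, it holds for any sequence of multipliers in a cell of an affine family of fixed dimension. What changes is the dependence on the accuracy. Arbitrary multipliers cost an extra factor $\log^m(1/\epsilon)$, while multipliers that satisfy (3.11) cost asymptotically the factor $h(m,\nu)$.

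For fixed $m$ and fixed, sufficiently large $\kappa$, Theorems 3.4 and 4.4 agree up to a constant. As $\kappa$ grows they differ by the last factor in (3.9), and we do not know whether it can be removed. Our bounds assume exact arithmetic and that the whole subspace is retained, and their constants grow rapidly with $m$. For nonconvex problems they guarantee small first-order residuals but not global optimality.

## Appendix A

We prove Lemma 3.6. Put $\varrho=\zeta/\theta<1$ and

$$\lambda(z)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\Big(z+\frac1z\Big),\qquad0<|z|\le\varrho,$$

so that $\lambda(\zeta)=0$. Every $\tau\in[\alpha,\beta]$ is given by the same formula at a point $e^{i\phi}$ of the unit circle. Since $(\beta-\alpha)/\zeta\ge4\alpha$,

$$|\lambda(z)-\tau|=\frac{\beta-\alpha}4\,\frac{|z-e^{i\phi}|\,|z-e^{-i\phi}|}{|z|}\ge\frac{\beta-\alpha}4\,\frac{(1-\varrho)^2}\varrho\ge\alpha(\theta-\zeta)^2.$$

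Hence, for $\lambda=\lambda(z)$,

$$\|\lambda(I-\lambda S)^{-1}\|\le\max_{\tau\in[\alpha,\beta]}\frac{\tau|\lambda|}{|\tau-\lambda|}\le\beta\Big(1+\frac\beta{\alpha(\theta-\zeta)^2}\Big)\le R. \tag{A.1}$$

The function $f(z)=1/\det(I-\lambda(z)S)$ extends analytically to $|z|\le\varrho$. It has a zero of order $N$ at the origin, and $f(\zeta)=1$. Nilpotency gives $\det(I-\lambda S-\lambda\sum_jX_j)=1$, and therefore

$$f(z)=\det\Big(I-\sum_j\lambda(I-\lambda S)^{-1}X_j\Big).$$

By (2.4) and (A.1), $|f(z)|\le\prod_j(1+R\|X_j\|)$. The maximum principle for $f(z)/z^N$ then yields $\zeta^{-N}\le\varrho^{-N}\prod_j(1+R\|X_j\|)$, which is the lemma. □

## Appendix B

We prove Lemma 4.3. The $j$-th Lagrange polynomial for the nodes $0,1/K,\dots,1$ has coefficients whose absolute values sum to at most $(2K)^K/(j!\,(K-j)!)$. The sum of these bounds over $j$ is $(4K)^K/K!\le11^K$. Taking tensor products gives the following fact.

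(∗) If a polynomial has degree at most $K$ in each of $m$ variables and is bounded by one on $\{0,1/K,\dots,1\}^m$, then the absolute values of its coefficients sum to at most $11^{mK}$.

Let $c\in\mathbb R^D$ with $\|c\|_\infty=1$, and put $f(\mu)=\sqrt D\,c^T\varphi(\mu)$. The coefficient of $\mu^a$ in the Taylor series of $f$ at $0$ is

$$\Big(-\frac1m\Big)^{|a|}\,\frac{|a|!}{a_1!\cdots a_m!}\,\sum_{\xi\in\Xi}c_\xi\,\xi^a.$$

Apply (∗) to the Lagrange polynomial of a node of $\Xi$ at which $|c_\xi|=1$. This shows that $|\sum_\xi c_\xi\xi^a|\ge11^{-mJ}$ for some $a$ with $|a|\le mJ$. The corresponding Taylor coefficient of $f$ has modulus at least $(11m)^{-mJ}$.

Let $r=1/(4m\,11^{2m+1})$, and let $\hat f$ be the Taylor polynomial of $f$ of total degree $2mJ$. Since $D\le2^{mJ}$, on $[0,r]^m$ we have

$$|f-\hat f|\le D\,r^{2mJ+1}\le(2r^2)^{mJ}.$$

Applying (∗) to $\hat f(r\mu)$ with $K=2mJ$ gives

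$$\max_{[0,r]^m}|\hat f|\ge11^{-2m^2J}\Big(\frac r{11m}\Big)^{mJ}=(4r^2)^{mJ}.$$

Thus $\max|f|\ge(2r^2)^{mJ}$, and by homogeneity

$$\max_{\mu\in[0,1]^m}|c^T\varphi(\mu)|\ge r^{2mJ}\|c\|_\infty\quad\text{for all }c\in\mathbb R^D.$$

No hyperplane can therefore separate $r^{2mJ}e_\xi$ strictly from the compact convex hull of the vectors $\pm\varphi(\mu)$, and so it belongs to that hull. This proves the lemma with $C_m=2m\log(1/r)$. □
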